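# Sharp Dini-Type Residual Bounds for Relaxed Monotone Variational-like Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far monotonicity can be relaxed in a generalized variational-like inequality when the relaxation term is $-\omega(\|x-y\|)$, where $\omega(t)=o(t)$ and $\omega(\sqrt s)$ is concave and nondecreasing. On closed convex sets of diameter $d$ in an infinite-dimensional Hilbert space, the worst-case infimum of the residual equals

$$\Big(\int_0^d \omega(t)^2\,t^{-3}\,dt\Big)^{1/2}$$

up to an absolute factor. If the integral diverges, the resolvent can be empty at every point. Up to absolute factors, the same quantity is the best residual that deterministic methods can guarantee with boundedly many evaluations, uniformly over bounded Lipschitz classes of operators. For weakly compact convex sets in $\ell_p$ and $L_p$ ($1<p<\infty$) and in $C[0,1]$, the exponent $2$ is replaced by $p'$, $\min\{2,p'\}$ and $1$, respectively. These exponents are optimal.

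**Keywords:** variational-like inequality; generalized relaxed $\alpha$-monotonicity; resolvent; square-Dini condition; minimal displacement; lower bound

**MSC:** 47H05; 47H09; 47J20; 47J25

## 1. Introduction

Let $D$ be a nonempty closed convex subset of a real Banach space $X$, and let $\mathfrak B:D^3\to\mathbb R$ and $\psi:D^2\to\mathbb R$. The generalized general variational-like inequality problem of Kazmi and Ali [2] asks for $x\in D$ such that

$$G(x,y):=\mathfrak B(y,x;x)+\psi(y,x)-\psi(x,x)\ge0,\qquad\forall y\in D. \tag{1}$$

It is an equilibrium problem in the sense of Blum and Oettli [3]. For $\psi=0$ and $\mathfrak B(y,x;z)=\langle fz,y-x\rangle$, it is the classical variational inequality for $f$.

AlNemer, Farid and Ali [1] proposed a viscosity scheme for a split form of (1) in Hilbert spaces. Each step evaluates resolvents of the form

$$F_r(\eta)=\Big\{x\in D:\ G(x,y)+\tfrac1r\langle y-x,x-\eta\rangle\ge0,\ \forall y\in D\Big\},\qquad r>0. \tag{2}$$

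Their monotonicity hypothesis on $\mathfrak B$ is

$$\mathfrak B(y,x;y)-\mathfrak B(y,x;x)\ge\alpha(x,y),\qquad \alpha(x,x+t(y-x))=o(t), \tag{3}$$

with no restriction on the sign of $\alpha$. Lemma 3(i) of [1] asserts that $F_r(\eta)$ is always nonempty. That paper also treats an example in $C[0,1]$ and suggests an extension to Banach spaces.

For $\alpha\ge0$ the problem is monotone, and the resolvent theory is classical [3,4]. Fang and Huang [5] allowed relaxation terms that are homogeneous of degree greater than one, and Mahato and Nahak [6] used a limit condition like that in (3). Existence proofs in this line of work rest on the KKM lemma, with either compactness or weak lower semicontinuity of $\alpha$. The natural choice $\alpha(x,y)=-\omega(\|x-y\|)$, a uniform version of Spingarn's submonotonicity [7], is not weakly lower semicontinuous in infinite dimensions.

For this choice, the closest result known to us is that of Iusem and Sosa [8]: when $\omega(t)=\rho t^2$, the regularized equilibrium problem is uniquely solvable if $r\rho<1$. We know of no earlier residual estimate for general $\omega$ without compactness.

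The analogous question for fixed points is the minimal displacement problem. It was studied by Goebel [9] for Lipschitz maps and by Kirk [10] for Hölder maps. Benyamini and Sternfeld [11] showed that the minimal displacement of a Lipschitz self-map of the ball can be positive. Recently, Bravo, Cominetti and Lee [12] showed that Halpern iterations attain Goebel's bound asymptotically.

We measure the quality of $x\in D$ by its residual

$$\operatorname{res}(x)=\inf\{M\ge0:\ G(x,y)\ge-M\|y-x\|,\ \forall y\in D\}\in[0,\infty].$$

It vanishes exactly at the solutions of (1). For a variational inequality it is the distance from $0$ to $fx+N_D(x)$, where $N_D$ is the normal cone. Put

$$I_q(\omega,d)=\Big(\int_0^d\Big(\frac{\omega(t)}t\Big)^q\frac{dt}t\Big)^{1/q}.$$

For the moduli $\omega$ of Definition 1, we prove the following.

- In infinite-dimensional Hilbert spaces, the worst value of $\inf\operatorname{res}$ on sets of diameter $d$ is comparable to $I_2(\omega,d)$. A similar two-sided estimate holds for the distance to the domain of $F_r$ (Theorem 1).
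- On weakly compact convex sets in $\ell_p$, $L_p$ and $C[0,1]$, the optimal exponents $q$ are $p'$, $\min\{2,p'\}$ and $1$ (Theorem 2).
- The Hilbert space bound limits deterministic methods even when a solution exists. Moreover, Lemma 3(i) and Theorem 1 of [1] fail as stated once negative $\alpha$ is admitted (Theorem 3).

The Hilbert space upper bound adds quadratic terms with moving centers. This device comes from the Borwein–Preiss principle [13] and from recursive regularization [14,15]. Estimating these terms by the triangle inequality leads to $I_1$; Lemma 5 shows that only their squares need to be summed. The lower bounds are direct sums, over all scales, of the map from [11]. The Banach space upper bound shrinks a measure of noncompactness, as in Darbo's theorem [16].

## 2. Preliminaries

**Assumption 1** ([1]). For all $x,y,z\in D$:

1. $\mathfrak B(y,x;z)+\mathfrak B(x,y;z)=0$, and hence $\mathfrak B(x,x;z)=0$;
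2. condition (3) holds;
3. $\mathfrak B(y,x;\cdot)$ is hemicontinuous, and $\mathfrak B(\cdot,x;z)$ is convex and lower semicontinuous;
4. $\psi$ is weakly continuous, $\psi(\cdot,z)$ is convex, and $\psi(x,x)+\psi(y,y)\ge\psi(x,y)+\psi(y,x)$.

The formulas for the resolvent in [1] differ in the arguments of $\psi$. We use the version (2), which corresponds to (1). All our counterexamples have $\psi=0$.

**Definition 1.** A *modulus* is a function $\omega(t)=\phi(t^2)$, where $\phi$ is concave and nondecreasing on $[0,\infty)$, $\phi(0)=0<\phi(1)$, and $\omega(t)/t\to0$ as $t\downarrow0$. Problem (1) is *of type $\omega$* if Assumption 1 holds with $\alpha(x,y)=-\omega(\|x-y\|)$.

Concavity gives $\omega(\lambda t)\le\lambda^2\omega(t)$ for $\lambda\ge1$. For a problem of type $\omega$, the function $G(x,\cdot)$ is convex and lower semicontinuous, $G(x,x)=0$, and

$$G(x,y)+G(y,x)\le\omega(\|x-y\|). \tag{4}$$

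Let $\phi'$ denote the right derivative. For fixed $d\in(0,\infty]$ and $b,\mu\ge0$, set

$$\Lambda(b)=\int_0^{d^2}(\phi'(s)-b)_+\,ds,\qquad \Theta(\mu)^2=\int_\mu^\infty\Lambda(b)\,db=\frac12\int_0^{d^2}(\phi'(s)-\mu)_+^2\,ds .$$

Then

$$\omega(t)\le bt^2+\Lambda(b)\quad(0\le t\le d),\qquad \tfrac12I_2(\omega,d)\le\Theta(0)\le I_2(\omega,d). \tag{5}$$

The second assertion follows from $\int_0^{d^2}(\phi(s)/s)^2ds=2I_2(\omega,d)^2$, the inequality $\phi'(s)\le\phi(s)/s$, and Hardy's inequality.

Lemmas 1–3 are versions of standard arguments [3,17]. We include their short proofs.

**Lemma 1.** *Let $K$ be a nonempty closed convex set and let $W:K^2\to\mathbb R$ satisfy $W(x,y)+W(y,x)\le2a$. Suppose that each $W(y,\cdot)$ is convex and has weakly compact sublevel sets. Then some $c\in K$ satisfies $W(y,c)\le a$ for all $y\in K$.*

**Proof.** Given $y_1,\dots,y_m\in K$, put $A_{ij}=W(y_i,y_j)$. Every probability vector $\nu$ satisfies $\nu^TA\nu\le a$. By the minimax theorem, some probability vector $\lambda$ satisfies $(A\lambda)_i\le a$ for all $i$. Hence $W(y_i,\sum_j\lambda_jy_j)\le a$ for all $i$. Weak compactness completes the proof. $\square$

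**Lemma 2.** *Consider a problem of type $\omega$. Let $K\subset D$ be convex, let $R:K\to\mathbb R$ be convex, and let $x\in K$. If*

$$G(y,x)\le R(y)-R(x)+\omega(\|y-x\|) \tag{6}$$

*for all $y\in K$, then $G(x,y)+R(y)-R(x)\ge0$ for all $y\in K$.*

**Proof.** Put $y_t=x+t(y-x)$. By (6), antisymmetry and convexity,

$$-t(R(y)-R(x))-\omega(t\|y-x\|)\le-G(y_t,x)\le t\big[\mathfrak B(y,x;y_t)+\psi(y,y_t)-\psi(x,y_t)\big].$$

Divide by $t$ and let $t\downarrow0$. $\square$

**Lemma 3.** *Consider a problem of type $\omega$. If $K\subset D$ is nonempty, compact and convex, and $R$ is convex and continuous, then some $x\in K$ satisfies $G(x,y)+R(y)-R(x)\ge0$ for all $y\in K$.*

**Proof.** By convexity, the sets $\{x\in K:G(x,y)+R(y)-R(x)\ge0\}$, $y\in K$, form a KKM family. By (4), they lie in the closed sets defined by (6). The latter have a common point by Fan's lemma [17], and Lemma 2 applies. $\square$

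**Lemma 4** ([11]). *The closed unit ball of every infinite-dimensional Banach space admits a Lipschitz self-map $N$ with $\sigma:=\inf_\xi\|\xi-N\xi\|>0$.*

Fix such a map for $\ell_2$, with Lipschitz constant $L_0\ge1$. Put $h=(I-N)/(1+L_0)$ and $\kappa=\sigma^2/(1+L_0)$. Thus $\kappa>0$ is an absolute constant, and on the unit ball

$$h\text{ is 1-Lipschitz},\qquad\|h\|\le1,\qquad\langle h(\xi),N\xi-\xi\rangle\le-\kappa. \tag{7}$$

The next lemma is the source of the exponent $2$.

**Lemma 5.** *Consider a problem of type $\omega$ in a Hilbert space $X$. Let $\mu_0,\tau>0$, $\mu_k=\mu_0(1+\tau)^k$ and $\delta_k=\mu_{k+1}-\mu_k$. Suppose that $z_k\in X$, $c_k\in D$ and $a_k\ge0$ satisfy, for $0\le k\le n$,*

$$G(y,c_k)+\mu_k\langle y-z_k,c_k-y\rangle\le a_k\quad(\forall y\in D),\qquad \mu_{k+1}z_{k+1}=\mu_kz_k+\delta_kc_k. \tag{8}$$

*Put $v_k=\mu_k(z_k-c_k)$ and $E_k^n=v_n+\mu_k(c_n-z_k)$. Then*

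$$\|E_k^n\|^2\le2(1+\tau)\sum_{j=k}^{n-1}\delta_ja_j+4n\mu_na_n,\qquad0\le k\le n.$$

**Proof.** The inequality in (8) can be written as

$$G(y,c_k)\le\langle v_k,c_k-y\rangle+\mu_k\|c_k-y\|^2+a_k. \tag{9}$$

Fix $k<n$ and put $u=c_n-c_k$. Then

$$E^n_k=v_n-v_k+\mu_ku,\qquad E^n_{k+1}=E^n_k+\delta_ku. \tag{10}$$

Let $t=\delta_k/(2\mu_n)$, so that $t>0$ and $1-t\ge1/(1+\tau)$. For $y=tc_k+(1-t)c_n$, convexity gives $0\le tG(y,c_k)+(1-t)G(y,c_n)$. Insert (9) and divide by $t(1-t)$ to obtain

$$0\le\langle v_n-v_k,u\rangle+(\mu_k+t\mu_n)\|u\|^2+\frac{a_k}{1-t}+\frac{a_n}t .$$

Multiplying by $2\delta_k$ and using (10), we get

$$\|E_k^n\|^2\le\|E^n_{k+1}\|^2+2(1+\tau)\delta_ka_k+4\mu_na_n.$$

Since $E_n^n=0$, summation proves the claim. $\square$

## 3. Main Outcome

We write $\operatorname{dom}F_r=\{\eta:F_r(\eta)\neq\emptyset\}$. The distance to the empty set is $\infty$.

**Theorem 1.** *Let $X$ be a Hilbert space and let $\omega$ be a modulus.*

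*(a) Consider a problem of type $\omega$ with $\operatorname{diam}D\le d\le\infty$. If $d<\infty$ or $r\lim_{s\to\infty}\phi'(s)<1$, then*

$$\operatorname{dist}(\eta,\operatorname{dom}F_r)\le r\,\Theta(1/r),\qquad\forall\eta\in X.$$

*If $d<\infty$, then also $\inf_{x\in D}\operatorname{res}(x)\le\Theta(0)\le I_2(\omega,d)$.*

*(b) Let $X$ be infinite-dimensional and let $d<\infty$. On some closed convex set $D$ of diameter $d$ there is a problem of type $\omega$ with*

$$\operatorname{res}(x)\ge\tfrac\kappa4\,\Theta(0)\ge\tfrac\kappa8\,I_2(\omega,d),\qquad\forall x\in D.$$

*For each $r>0$ there is also a problem of type $\omega$ on $D$ with*

$$\operatorname{dist}(0,\operatorname{dom}F_r)\ge\tfrac\kappa4\,r\,\Theta(1/r).$$

*In these problems $\psi=0$, and $\mathfrak B$ is jointly continuous and affine in its first two variables.*

**Proof.** (a) We may assume $\Theta(1/r)<\infty$. Put $\mu_0=1/r$ and $z_0=\eta$, and define $\mu_k,\delta_k$ as in Lemma 5 for all $k\ge-2$. By hypothesis, $\Lambda$ is finite near $\mu_0$. Take $\tau$ so small that $\Lambda(\mu_{-2})<\infty$.

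**Step 1: the centers.** Given $z_k$, let

$$W(y,c)=G(y,c)+\mu_k\langle y-z_k,c-y\rangle+\tfrac12\delta_{k-1}\|c-y\|^2 .$$

Each $W(y,\cdot)$ is lower semicontinuous and strongly convex, so its sublevel sets are weakly compact. By (4) and (5),

$$W(y,c)+W(c,y)\le\omega(\|c-y\|)-\mu_{k-1}\|c-y\|^2\le\Lambda(\mu_{k-1}).$$

Lemma 1 therefore yields (8) for all $k\ge0$, with $a_k=\Lambda(\mu_{k-1})/2$. Since $\Lambda$ is nonincreasing and $\delta_k=(1+\tau)^2\delta_{k-2}$,

$$S:=2(1+\tau)\sum_{k\ge0}\delta_ka_k\le(1+\tau)^3\int_{\mu_{-2}}^\infty\Lambda(b)\,db<\infty. \tag{11}$$

**Step 2: convergence.** As $\sum\mu_na_n<\infty$, we have $n\mu_na_n\to0$ along a subsequence, to which we now restrict $n$. Lemma 5 gives $\limsup_n\|E^n_k\|\le\sqrt S$ for every $k$. By (10),

$$\limsup_n\|c_n-c_k\|\le2\sqrt S/\delta_k .$$

Since $\delta_k\to\infty$, the subsequence $(c_n)$ is Cauchy, and it converges to some $x\in D$. The bound on $E_0^n$ shows that $(v_n)$ is bounded. Passing to a further subsequence, we have $v_n\rightharpoonup v$ and

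$$\|v+\mu_0(x-\eta)\|\le\sqrt S. \tag{12}$$

**Step 3: identification of the limit.** Fix $y\in D$. Put $t_n=\sqrt{a_n/\mu_n}+\mu_n^{-2}$, so that $t_n\mu_n\to0$ and $a_n/t_n\to0$. For large $n$, let $y_n=c_n+t_n(y-c_n)\in D$. Convexity gives $0\le(1-t_n)G(y_n,c_n)+t_nG(y_n,y)$. Together with (9), this yields

$$-G(y_n,y)\le(1-t_n)\Big[\langle v_n,c_n-y\rangle+t_n\mu_n\|y-c_n\|^2+\frac{a_n}{t_n}\Big].$$

The right side tends to $\langle v,x-y\rangle$, and $y_n\to x$. Hence (4) and lower semicontinuity give

$$G(y,x)\le\langle v,x-y\rangle+\omega(\|y-x\|).$$

By Lemma 2,

$$G(x,y)\ge\langle v,y-x\rangle,\qquad\forall y\in D. \tag{13}$$

Thus $x\in F_r(x+rv)$, and $\|x+rv-\eta\|\le r\sqrt S$ by (12). Letting $\tau\downarrow0$ in (11) proves the first assertion.

If $d<\infty$, take $\eta\in D$. Then $\operatorname{res}(x)\le\|v\|\le\sqrt S+d/r$. Let $\tau\downarrow0$ and then $r\to\infty$.

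(b) The space $X$ contains an orthogonal sum of infinitely many copies of $\ell_2$. Write the elements of this sum as $x=(x_k)_{k\ge1}$. Fix $\mu\ge0$ and put

$$l_k=2^{-k}d^2,\qquad s_k=\tfrac12\sqrt{l_k},\qquad\nu_k=\phi'(2l_k),\qquad\rho_k=(\nu_k-\mu)_+ .$$

The set $D=\{x:\|x_k\|\le s_k\ \forall k\}$ is closed and convex, and has diameter $d$.

If $0\le u_k\le l_k$, the intervals $(l_k,l_k+u_k)$ are disjoint, and $\phi'\ge\nu_k$ on the $k$th one. As $\phi'$ is nonincreasing, it follows that

$$\sum_k\nu_ku_k\le\phi\Big(\sum_ku_k\Big). \tag{14}$$

Also $(\phi'-\mu)_+\le\rho_{k+1}$ on $(l_k,2l_k)$, and $l_k=8s_{k+1}^2$. Therefore

$$\sum_k\rho_k^2s_k^2\ge\tfrac14\Theta(\mu)^2. \tag{15}$$

Define $\psi=0$ and

$$f_k(z)=\rho_ks_k\,h(z_k/s_k)-(\nu_k-\rho_k)z_k,\qquad\mathfrak B(y,x;z)=\sum_k\langle f_k(z),y_k-x_k\rangle. \tag{16}$$

By (7), $f_k$ is $\nu_k$-Lipschitz in $z_k$, and $\|f_k\|\le\nu_ks_k$. The series converges uniformly, because $\sum\nu_kl_k\le\phi(d^2)$. By (14),

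$$|\mathfrak B(y,x;y)-\mathfrak B(y,x;x)|\le\sum_k\nu_k\|y_k-x_k\|^2\le\omega(\|y-x\|).$$

So the problem is of type $\omega$.

Fix $x\in D$, and put $\xi_k=x_k/s_k$ and $\Sigma_n=\sum_{k\le n}\rho_k^2s_k^2$. We may assume that $\Sigma_n>0$ for large $n$. For small $t>0$, define $y\in D$ by

$$y_k=x_k+t\rho_ks_k(N\xi_k-\xi_k)\quad(k\le n),\qquad y_k=x_k\quad(k>n).$$

Then $0<\|y-x\|\le2t\sqrt{\Sigma_n}$. Since $\nu_k-\rho_k=\mu$ whenever $\rho_k>0$, (7) gives

$$G(x,y)+\mu\langle x,y-x\rangle\le-t\kappa\Sigma_n\le-\tfrac\kappa2\sqrt{\Sigma_n}\,\|y-x\|. \tag{17}$$

For $\mu=0$, (15) and (17) prove the residual bound.

For $\mu=1/r$, suppose $x\in F_r(\eta)$. The left side of (17) is then at least $-\mu\|\eta\|\|y-x\|$. Letting $n\to\infty$ gives $\|\eta\|\ge\frac\kappa4r\Theta(1/r)$. $\square$

**Remark 1.** For a modulus $\omega$ and an infinite-dimensional Hilbert space, the following are equivalent:

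1. $\int_0^1\omega(t)^2t^{-3}dt<\infty$;
2. every problem of type $\omega$ has a point of finite residual;
3. every problem of type $\omega$ has $\operatorname{dom}F_r\ne\emptyset$ for all $r>0$.

Indeed, under condition 1 the proof of (a), with $d=\infty$ and small $r$, produces (13). This implies conditions 2 and 3. If condition 1 fails, the first problem in (b) has $\operatorname{res}\equiv\infty$. It then has $F_r(\eta)=\emptyset$ for every $r$ and every $\eta$.

**Remark 2.** Keeping finitely many terms in (16) gives a classical variational inequality with a Lipschitz operator. By (17), such problems approach the bounds in (b). In particular, if $I_2(\omega,d)=\infty$, their residuals can be arbitrarily large everywhere on $D$, with $\omega$ and $D$ fixed.

We next show how the exponent depends on the space. Write $p'=p/(p-1)$.

**Theorem 2.** *Let $1<p<\infty$. Let $X$ be $\ell_p$, $L_p[0,1]$ or $C[0,1]$, and let $q$ be $p'$, $\min\{2,p'\}$ or $1$, respectively. Let $\omega$ be a modulus.*

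*(a) Every problem of type $\omega$ on a weakly compact convex set $D\subset X$ of diameter at most $d$ has a point $x$ with $\operatorname{res}(x)\le C_XI_q(\omega,d)$. The constant $C_X$ depends only on $X$.*

*(b) Suppose that $I_q(\omega,1)=\infty$ and that $\omega(2t)/\omega(t)\to2$ as $t\downarrow0$. Then some weakly compact convex set in $X$ carries a problem of type $\omega$ with $\operatorname{res}\equiv\infty$.*

**Proof.** Let $\pi_n$ be the partial sum projections of the unit vector, Haar or Faber–Schauder basis, respectively, with $\pi_0=0$. In $\ell_p$ and $L_p$ we use the following standard facts [18,19].

- The normalized duality map $J$ is the derivative of $\frac12\|\cdot\|^2$. With $\theta=\min\{p,2\}-1$, it satisfies $\|Ju-Ju'\|\le Cs^{1-\theta}\|u-u'\|^\theta$ whenever $\|u\|,\|u'\|\le s$.
- The adjoints $\pi_n^*$ converge strongly to the identity.
- Consecutive blocks $e_k$ of the dual basis satisfy $\|\sum e_k\|\le C(\sum\|e_k\|^q)^{1/q}$. In $L_{p'}$ this follows from type $\min\{2,p'\}$ and the unconditionality of the Haar basis.

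(a) In this part, $C$ depends only on $X$. Assume $I_q(\omega,d)<\infty$, and translate $D$ so that $0\in D$. Put

$$s_k=2^{-k}d,\qquad w_k=\omega(6s_k),\qquad\mu_k=w_k/s_k^2,\qquad\epsilon_k=w_k/s_k.$$

Since $w_k\le36\,\omega(t)$ on $[s_k,2s_k]$, we have $(\sum_{k\ge1}\epsilon_k^q)^{1/q}\le CI_q(\omega,d)$.

**Step 1: the penalty.** We choose integers $0=n_0<n_1<\cdots$ inductively, and write

$$Q_k=I-\pi_{n_k},\qquad R_k(x)=\sum_{j=1}^k\mu_j\|Q_jx\|^2,\qquad D_k=\{x\in D:\|Q_kx\|\le s_k\}.$$

Note that $D_0=D$. Suppose $n_{k-1}$ has been chosen. The set $\pi_{n_{k-1}}D$ is totally bounded. Hence $D_{k-1}$ is covered by finitely many closed convex subsets of $D$ of diameter at most $3s_{k-1}=6s_k$.

Applying Lemma 1 on each of them, we obtain a finite set $Y_k\subset D$ with the following property. For every $x\in D_{k-1}$, some $c\in Y_k$ satisfies

$$\|x-c\|\le6s_k,\qquad G(x,c)+R_{k-1}(c)-R_{k-1}(x)\le w_k/2. \tag{18}$$

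Choose $n_k$ so large that

$$\mu_k\|Q_kc\|^2\le2^{-k-1}w_k,\qquad c\in Y_1\cup\dots\cup Y_k. \tag{19}$$

In $\ell_p$ and $L_p$, require also that

$$\|Q_k^*JQ_jc\|\le s_k,\qquad c\in Y_k,\quad 1\le j<k. \tag{20}$$

**Step 2: finite-dimensional solutions.** Let $P\subset D$ be a polytope containing $Y_1,\dots,Y_m$. By Lemma 3, some $x\in P$ satisfies

$$G(x,y)+R_m(y)-R_m(x)\ge0,\qquad\forall y\in P. \tag{21}$$

We claim that $x\in D_k$ for all $k\le m$. If $x\in D_{k-1}$, take $c$ as in (18). Then (19) and (21) give

$$0\le\frac{w_k}2+\sum_{j=k}^m\mu_j\big(\|Q_jc\|^2-\|Q_jx\|^2\big)\le w_k-\mu_k\|Q_kx\|^2 .$$

Thus $x\in D_k$, and the claim follows by induction.

**Step 3: their residuals.** By (21) and convexity, $G(x,y)\ge-R_m'(x;y-x)$ for $y\in P$, where $R_m'$ is the directional derivative. In $C[0,1]$ it suffices to note that

$$R_m'(x;u)\le2\sum_{j=1}^m\mu_js_j\|Q_ju\|\le C\|u\|\sum_{j\ge1}\epsilon_j .$$

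In the other spaces, $R_m$ has derivative $e=2\sum_{j=1}^m\mu_jQ_j^*JQ_jx$ at $x$. Split $e$ into the blocks $e_k=(Q_k-Q_{k+1})^*e$ for $1\le k<m$, and $e_m=Q_m^*e$.

For $j<k\le m$, compare $x$ with the point $c$ in (18). Then (20) and the Hölder estimate for $J$ give

$$\|Q_k^*JQ_jx\|\le s_k+C\|JQ_jx-JQ_jc\|\le Cs_j^{1-\theta}s_k^\theta .$$

The final bound also holds for $j=k$, since $x\in D_k$. Terms with $j>k$ contribute nothing to $e_k$. Hence

$$\|e_k\|\le C\sum_{j=1}^k2^{-\theta(k-j)}\epsilon_j .$$

The block estimate and Young's convolution inequality yield $\|e\|\le C(\sum_{j\ge1}\epsilon_j^q)^{1/q}$.

In all three cases, $G(x,y)\ge-M\|y-x\|$ for $y\in P$, where $M=C_XI_q(\omega,d)$.

**Step 4: the limit.** For $m$ and $P$ as in Step 2, consider the set

$$\big\{x\in D_1\cap\dots\cap D_m:\ G(y,x)\le M\|y-x\|+\omega(\|y-x\|),\ \forall y\in P\big\}.$$

These sets are closed and directed downward. They are nonempty by Step 3 and (4). An ultrafilter containing them is Cauchy, since $D_m$ has a finite cover by sets of diameter at most $3s_m$. Its limit $x$ lies in all of them. Lemma 2, with $R=M\|\cdot-x\|$, gives $\operatorname{res}(x)\le M$.

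(b) The space $L_p$ contains $\ell_p$ and $\ell_2$ isometrically, and $C[0,1]$ contains every separable Banach space isometrically. It therefore suffices to treat two spaces:

- the $\ell_p$-sum of copies of $Z=\ell_p$, with $q=p'$;
- the $c_0$-sum of copies of $Z=\ell_2$, with $q=1$.

Let $N,\sigma$ be given by Lemma 4 for $Z$, and let $J,\theta$ refer to $Z$. Put $s_k=2^{-k}$, $\epsilon_k=\omega(s_k)/s_k$ and $D=\{x:\|x_k\|\le s_k\ \forall k\ge1\}$. Then $\sum\epsilon_k^q=\infty$. The set $D$ is weakly compact, because $Z$ is reflexive and $\sum s_k<\infty$. Define $\psi=0$ and

$$\mathfrak B(y,x;z)=\gamma\sum_k\epsilon_k\big\langle J\big((I-N)(z_k/s_k)\big),\,y_k-x_k\big\rangle .$$

The series converges uniformly. With $t=\|y-x\|\le2$,

$$|\mathfrak B(y,x;y)-\mathfrak B(y,x;x)|\le C\gamma\sum_k\omega(s_k)\min\{1,t/s_k\}^{1+\theta}.$$

The ratios $\omega(s_k)/\omega(s_{k+1})$ tend to $2$, and $1<2<2^{1+\theta}$. So, up to a fixed factor, the terms decay geometrically on both sides of the first $k$ with $s_k\le t$. The sum is thus at most $C'\omega(t)$, with $C'$ independent of $t$. For small $\gamma>0$ the problem is of type $\omega$.

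Given $x\in D$, put $\xi_k=x_k/s_k$. Let $y_k=x_k+\tau\epsilon_k^{q-1}(N\xi_k-\xi_k)$ for $k\le n$, and $y_k=x_k$ otherwise. For small $\tau>0$ we have $y\in D$ and

$$G(x,y)\le-\gamma\sigma^2\tau\sum_{k\le n}\epsilon_k^q,\qquad\|y-x\|\le2\tau\Big(\sum_{k\le n}\epsilon_k^q\Big)^{1-1/q}.$$

Letting $n\to\infty$ shows that $\operatorname{res}(x)=\infty$. $\square$

### 3.1. Examples

**Example 1.** Let $\omega(t)=\rho t^\gamma$ with $\rho>0$ and $1<\gamma\le2$, a homogeneous term of the kind used in [5]. By Theorem 1, the worst value of $\inf\operatorname{res}$ on sets of diameter $d$ in an infinite-dimensional Hilbert space lies between $\kappa/8$ and $1$ times

$$\frac{\rho\,d^{\gamma-1}}{\sqrt{2(\gamma-1)}}.$$

**Example 2.** Let $\beta>0$, and let $\omega(t)=t/\log^\beta(1/t)$ on a sufficiently short interval $(0,t_0]$, continued as a constant. This is a modulus, and (3) admits $\alpha=-\omega(\|x-y\|)$ for every $\beta$. Table 1 shows exactly when all problems of type $\omega$ on weakly compact convex sets have a point of finite residual.

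**Table 1.** Exact ranges of $\beta$.

| Space | Range |
|---|---|
| Infinite-dimensional Hilbert space | $\beta>1/2$ |
| $\ell_p$, $1<p<\infty$ | $\beta>1-1/p$ |
| $L_p[0,1]$, $1<p<\infty$ | $\beta>\max\{1/2,\,1-1/p\}$ |
| $C[0,1]$ | $\beta>1$ |

### 3.2. Application: Limits of Iterative Methods

The convergence theorem of [1] assumes that a solution exists. We show that this assumption does not remove the obstruction.

Let $X$ be an infinite-dimensional Hilbert space, let $\omega$ be a modulus, and let $d<\infty$. For a closed convex set $D$ of diameter at most $d$, let $\mathcal F(D,L)$ consist of the $L$-Lipschitz maps $f:D\to X$ with $\|f\|\le L$ and

$$\langle fx-fy,x-y\rangle\ge-\omega(\|x-y\|).$$

A deterministic method knows $D$, $L$ and $\omega$. It evaluates $f$ at adaptively chosen points of $D$ and returns a point of $D$.

**Theorem 3.**

*(a) If $M>\sqrt2\,\Theta(0)$, there is a method that returns a point of residual at most $M$ for every $f\in\mathcal F(D,L)$. Its number of evaluations and projections onto $D$ depends only on $\omega,d,L,M$.*

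*(b) If $0<M<\kappa\Theta(0)/24$, there are $D$ and $L$ with the following property. Every deterministic method with a finite evaluation budget returns a point of residual greater than $M$ for some $f\in\mathcal F(D,L)$ whose variational inequality has exactly one solution.*

*(c) If $\omega(t)/t^2\to\infty$ as $t\downarrow0$, there is a problem of type $\omega$ with a unique solution $x^*$ such that $F_r(\eta)=\emptyset$ for all $r>0$ and all $\eta\in D\setminus\{x^*\}$.*

**Proof.** (a) Choose $z_0\in D$ and $\tau,\mu_0>0$ with $\sqrt2(1+\tau)\Theta(0)+\mu_0d<M$. In the notation of Lemma 5, fix $n\ge1$ with $\mu_n\ge2L$. All the points $z_k$ lie in $D$, by convexity.

For $k<n$, let $g=f+\mu_k(\cdot-z_k)$, so that $\|g\|\le H:=L+\mu_nd$. Run $m$ steps of

$$w_{i+1}=P_D\Big(w_i-\frac d{H\sqrt m}\,g(w_i)\Big),\qquad w_0\in D.$$

Expanding $\|w_{i+1}-y\|^2$ and summing gives

$$\frac1m\sum_{i<m}\langle g(w_i),w_i-y\rangle\le \frac{Hd}{\sqrt m},\qquad\forall y\in D.$$

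By (5), $\langle g(w_i)-g(y),w_i-y\rangle\ge-\Lambda(\mu_k)$. Hence $c_k=\frac1m\sum_{i<m}w_i$ satisfies (8) with $a_k=\Lambda(\mu_k)+Hd/\sqrt m$.

Let $c_n$ be the fixed point of the $\frac12$-contraction $w\mapsto P_D(z_n-fw/\mu_n)$. It solves the variational inequality for the monotone map $f+\mu_n(\cdot-z_n)$, so it satisfies (8) with $a_n=0$. Since $\sum\delta_k\Lambda(\mu_k)\le(1+\tau)\Theta(0)^2$, Lemma 5 gives

$$\|v_n\|\le\mu_0d+\Big(2(1+\tau)^2\Theta(0)^2+2(1+\tau)\mu_nHd/\sqrt m\Big)^{1/2}.$$

Fix $m$ so that the right side is less than $M$. The iterates $w_i\in D$ of the contraction satisfy

$$\operatorname{res}(w_{i+1})\le\|\mu_n(z_n-w_{i+1})+fw_{i+1}-fw_i\|\le\|v_n\|+(\mu_n+L)d\,2^{-i}.$$

This proves (a).

For (b) and (c), take (16) with $\mu=0$, either in full or truncated. Given $x^*\in D$, put

$$\chi(z)=\min\{1,\,2\|z-x^*\|/s_1\},\qquad\mathfrak B^*(y,x;z)=\tfrac16\chi(z)\,\mathfrak B(y,x;z).$$

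Let $t=\|y-x\|$, $u_k=\|y_k-x_k\|^2$ and $\Delta=|\chi(y)-\chi(x)|$. Then $\Delta^2s_k^2\le l_k$ and $\sum\Delta^2s_k^2\le8t^2$. By (14),

$$6\,|\mathfrak B^*(y,x;y)-\mathfrak B^*(y,x;x)|\le\sum_k\nu_k\big(u_k+\Delta s_k\sqrt{u_k}\big)\le\tfrac32\phi(t^2)+\tfrac12\phi(8t^2)\le6\,\omega(t).$$

So the new problem is of type $\omega$, and $x^*$ solves it. At $x\ne x^*$, its residual is $\chi(x)/6$ times the original one.

(b) By (15) and (17), some truncation gives a bounded Lipschitz operator $f$ whose residual exceeds $6M$ everywhere. The operator $f/6$ and all the operators $\chi f/6$ belong to one class $\mathcal F(D,L)$.

Run the method on $f/6$. The first summand contains infinitely many orthogonal vectors of norm $s_1$. One of them, $x^*$, is at distance at least $s_1/2$ from all the queries and from the output. The run on the corresponding operator $\chi f/6$ is identical. Its output has residual greater than $M$, and $x^*$ is the only solution.

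(c) Use the full series, for which $x^*$ is the only solution by (17). The hypothesis gives $\nu_k\to\infty$. Let $\eta\in D$ and $x\in D\setminus\{x^*\}$. Obtain $y$ from $x$ by replacing $x_k$ with $s_kN(x_k/s_k)$. Then

$$\mathfrak B^*(y,x;x)+\tfrac1r\langle y-x,x-\eta\rangle\le\Big(\frac4r-\frac{\kappa\chi(x)\nu_k}6\Big)s_k^2,$$

which is negative for large $k$. Thus $F_r(\eta)\subset\{x^*\}$. If $x^*\in F_r(\eta)$, taking $y=\eta$ in (2) gives $\eta=x^*$. $\square$

**Remark 3.** In Theorem 1 of [1], use the problem from (c) as the first inequality. Let both spaces be $X$ and both constraint sets be $D$. Take $A=T=S_i=I$, and let the second trifunction, both bifunctions and the inverse strongly monotone map vanish. The hypotheses of that theorem hold with common solution set $\{x^*\}$. Yet its first step is undefined for every starting point other than $x^*$. This already happens for $\alpha(x,y)=-\|x-y\|^{3/2}$. The construction does not concern the monotone case $\alpha\ge0$.

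## 4. Conclusions

For the moduli of Definition 1, the condition $\omega(t)=o(t)$ suffices for solvability on compact convex sets, but it gives no residual bound in infinite-dimensional Hilbert spaces. There the exact requirement is $\int_0^1\omega(t)^2t^{-3}dt<\infty$. On bounded sets, the corresponding integral determines both the worst-case infimum of the residual and the accuracy available to deterministic methods, up to absolute factors. Theorem 2 gives the optimal exponents in $\ell_p$, $L_p$ and $C[0,1]$.

We have not determined the best absolute constants. Our lower bound for them depends on the minimal displacement problem in the Hilbert ball. We have also not optimized the number of evaluations in Theorem 3(a).
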